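# Gaussian Approximation for Exponentially Many Linear Spectral Statistics under Kronecker Product Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear spectral statistics of renormalized sample covariance matrices are used to test Kronecker product covariance structure. The existing central limit theorem covers a fixed number of statistics of one matrix. In this paper, we prove a Gaussian approximation, uniform over hyperrectangles, for as many as $\exp(p^c)$ statistics, where $p$ is the smallest dimension and $c>0$. Each statistic may come from a different matrix, and the matrices may have different shapes while sharing the same underlying variables. The means and covariances are explicit, and neither a diagonal factor nor a Gaussian fourth moment is required. The approximation can fail for every $c>2$. We apply the result to scan tests, to the unfoldings of a tensor, and to a bootstrap that estimates no nuisance parameter.

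## 1. Introduction

Data that arrive as matrices are often modelled with a Kronecker product covariance. The standard example is
$$
\mathsf Y_t=U\mathsf X_tV^\top\quad(t=1,\dots,T),\qquad \Sigma_U=UU^\top,\quad \Sigma_V=VV^\top, \tag{1}
$$
where the $p\times q$ matrices $\mathsf X_t$ have independent and identically distributed standardized entries with fourth moment $\nu_4$. To test $\Sigma_U=\Sigma_{U_0}$, Yu, Xie and Zhou (2021) use linear spectral statistics $\operatorname{tr}f(\bar S)$ of
$$
\bar S=(np)^{-1/2}\{A^{1/2}XBX^\top A^{1/2}-\operatorname{tr}(B)A\}, \tag{2}
$$
where $X$ is $p\times n$ and $p/n\to0$. Their main theorem gives a Gaussian limit for a fixed number of analytic functions $f$. It assumes $4+\delta_0$ moments, and that $A$ is diagonal or $\nu_4=3$.

Related theorems for $A=I$ are due to Chen and Pan (2015), Qiu, Li and Yao (2023) and Ding and Wang (2023). When $p/n$ has a positive limit, the theorem of Bai and Silverstein (2004) was extended to separable matrices by Bai, Li and Pan (2019) and Li, Yin and Zheng (2021). In that regime, Ren, Han, Yang and Chen (2026) removed the restrictions on diagonality and on $\nu_4$, and Hazarika and Paul (2026) treated sums of separable components.

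Joint limits for a fixed number of matrices are known under special kinds of dependence. Li, Li and Yao (2018) apply several left factors to one data matrix. Borodin (2014), Kargin (2015) and Dumitriu and Paquette (2018) study overlapping submatrices. Bao and He (2023) and Cui, Hu, Bai and Hu (2025) give rates for one statistic. For Haar unitary matrices, Johansson and Lambert (2021) allow polynomially many traces of powers.

These results do not cover a search over many groups of variables or many periods. Such a search produces far more statistics than there are variables, and its critical value depends on their joint law. Gaussian approximations of this kind are available for sums of independent vectors (Chernozhukov, Chetverikov and Kato, 2013, 2017) and for functionals of Gaussian noise (Koike, 2019). We know of none for linear spectral statistics of non-Gaussian covariance matrices.

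Our first contribution is such an approximation. Its error depends on the number $k$ of statistics through a power of $\log k$. Under the moment assumption of Yu, Xie and Zhou, $k$ may be as large as $\exp(p^c)$. The ratio $p/n$ only needs to be bounded above, the functions need not be analytic, and the alternative "$A$ diagonal or $\nu_4=3$" is removed. For fixed $k$, a finite fourth moment suffices.

Our second contribution is a formula for the covariance between statistics of two different matrices. No structure is imposed on their cross-covariance. It enters through two determinants, built from rearrangements of the type introduced by Van Loan and Pitsianis (1993).

The third contribution is a set of applications: a scan test, the joint law of the unfoldings of a tensor, and a bootstrap that needs no estimate of $\Sigma_V$ or $\nu_4$.

Section 2 describes the model, and Section 3 states the main theorem. Sections 4 and 5 give the applications, and Section 6 discusses limitations. All proofs are in the appendices.

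## 2. Model and statistics

Let $x_1,\dots,x_m$ be the independent variables that generate the data. For $r=1,\dots,k$, consider a $p_r\times n_r$ matrix
$$
Y_r=\sum_{\alpha=1}^m x_\alpha\Phi_{r\alpha},\qquad \operatorname{cov}\{\operatorname{Vec}(Y_r)\}=B_r\otimes A_r ,
$$
with real deterministic coefficients $\Phi_{r\alpha}$. Put $N_r=p_rn_r$ and
$$
\bar S_r=N_r^{-1/2}\{Y_rY_r^\top-\operatorname{tr}(B_r)A_r\}+D_r, \tag{3}
$$
where $D_r$ is deterministic, real and symmetric. The same matrix may occur for several $r$.

We require the $\Phi_{r\alpha}$ to have rank at most one. This holds for $Y_r=U_rX_rV_r^\top$ whenever $X_r$ is filled with distinct variables $\pm x_\alpha$, in any order. It also holds when the blocks $\mathsf Y_t$ in (1) are given different left factors and placed side by side.

The choice $D_r=0$ gives (2). When $p_r\asymp n_r$, the choice $D_r=N_r^{-1/2}\operatorname{tr}(B_r)A_r$ gives a multiple of the ordinary separable sample covariance matrix.

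## 3. Linear spectral statistics

### 3.1 Preliminary results

**Condition 1.** For some constant $K\ge1$ and all $r$:

1. The $x_\alpha$ are real, independent and identically distributed, with mean $0$, variance $1$ and $E x_1^4=\nu_4\le K$.
2. $p_r\le Kn_r$, and every $\Phi_{r\alpha}$ has rank at most one.
3. $A_r$ and $B_r$ are non-negative definite, $\|A_r\|,\|B_r\|,\|D_r\|\le K$, $\operatorname{tr}A_r\ge p_r/K$ and $\operatorname{tr}B_r\ge n_r/K$.

Write $\kappa=\nu_4-3$, $\theta_r=(p_r/n_r)^{1/2}$ and $p_*=\min_rp_r$. Let $\mathcal I_r=[-\varrho_r,\varrho_r]$, where $\varrho_r=\|D_r\|+(2+\theta_r)\|A_r\|\|B_r\|$. Dropping the index $r$, consider the equations
$$
\omega=p^{-1}\operatorname{tr}(AM),\qquad M=\{D-z-\tau(\omega)A\}^{-1},\qquad \tau(\omega)=\frac{\omega}{n}\operatorname{tr}(B^2L),\qquad L=(I+\theta\omega B)^{-1}. \tag{4}
$$

**Lemma 1.** *For $z\in\mathbb C^+$, system (4) has a unique solution $\omega\in\mathbb C^+$. The functions $\omega,M,L$ extend analytically to $\mathbb C\setminus\mathcal I$, and $p^{-1}\operatorname{tr}M$ is the Stieltjes transform of a probability distribution $F$ on $\mathcal I$. On $\mathbb C\setminus\mathcal I$,*
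$$
\chi(z):=N^{-1}\operatorname{tr}(AMAM^*)\operatorname{tr}(B^2LL^*)<1 .
$$

For a smooth $f$ and a function $\phi$ analytic off $\mathcal I$, define
$$
\langle f,\phi\rangle=\lim_{v\downarrow0}\frac1{2\pi i}\int f(u)\{\phi(u+iv)-\phi(u-iv)\}\,du ,
$$
with the integral taken over a neighbourhood of $\mathcal I$. The limit exists in all cases used below. For analytic $f$ it equals $-(2\pi i)^{-1}\oint f\phi\,dz$ over a contour enclosing $\mathcal I$.

To give the mean, let
$$
\Delta_r=1-N_r^{-1}\operatorname{tr}\{(A_rM_r)^2\}\operatorname{tr}\{(B_rL_r)^2\},\qquad \gamma_{r\alpha}=N_r^{-1/2}\operatorname{tr}(M_r\Phi_{r\alpha}L_r\Phi_{r\alpha}^\top).
$$
For real functions $f_1,\dots,f_k$, set
$$
G_r=\operatorname{tr}f_r(\bar S_r)-\mu_r,\qquad \mu_r=p_r\int f_r\,dF_r+\frac12\Big\langle f_r',\ \log\Delta_r-\kappa\sum_\alpha\gamma_{r\alpha}^2\Big\rangle . \tag{5}
$$

To give the covariance, let $\mathcal R_{rs}=E(Y_r\otimes Y_s)$ and $\mathcal R^\times_{rs}=E(Y_r\otimes Y_s^\top)$. Evaluate quantities with index $r$ at $z_1$ and those with index $s$ at $z_2$, and define
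$$
\begin{aligned}
\mathcal T_{rs}&=(N_rN_s)^{-1/2}(M_r\otimes M_s)\,\mathcal R_{rs}\,(L_r\otimes L_s)\,\mathcal R_{rs}^\top,\\
\mathcal T^\times_{rs}&=(N_rN_s)^{-1/2}(M_r\otimes L_s)\,\mathcal R^\times_{rs}\,(L_r\otimes M_s)\,(\mathcal R^{\times}_{rs})^\top,
\end{aligned}
$$
$$
\Lambda_{rs}=-2\log\det(I-\mathcal T_{rs})-2\log\det(I-\mathcal T_{rs}^\times)-2\operatorname{tr}\mathcal T_{rs}+\kappa\sum_\alpha\gamma_{r\alpha}\gamma_{s\alpha}. \tag{6}
$$
Here $-\log\det(I-\mathcal T)$ means $\sum_{l\ge1}\operatorname{tr}(\mathcal T^l)/l$. Let $\Sigma_{rs}=\langle f_r',\langle f_s',\Lambda_{rs}\rangle\rangle$, the inner pairing being in $z_2$. Section D.1 shows that the series converge and that $\Sigma=(\Sigma_{rs})$ is non-negative definite with bounded entries.

### 3.2 Main theorem

Two quantities govern the error:
$$
\varepsilon=p_*^{-1}+E\{x_1^4I(|x_1|>p_*^{1/4})\},\qquad \Xi=1+\sum_\alpha\max_r\frac{\|\Phi_{r\alpha}\|^4}{N_r}.
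$$
We have $\Xi\le1+K^4\min(k,m/\min_rN_r)$. Thus $\Xi$ is bounded, whatever $k$ is, when each matrix has at least a fixed fraction of $m$ entries. For $h\in C^5(\mathbb R^k)$, put
$$
\|h\|_*=\max_{0\le j\le5}\sup_y\sum_{r_1,\dots,r_j}|\partial_{r_1}\cdots\partial_{r_j}h(y)|.
$$

**Theorem 1 (Linear spectral statistics).** *There are absolute constants $c_0,C_0>0$ and an integer $j_0$ with the following property. Assume Condition 1. Let each $f_r$ be measurable, with continuous derivatives of orders $0,\dots,j_0$ bounded by $K$ on the $K^{-1}$-neighbourhood of $\mathcal I_r$. Let $G=(G_1,\dots,G_k)$, $\mathcal Z\sim\mathcal N(0,\Sigma)$ and*
$$
\mathcal E=\Xi\,(1+\log k)^{C_0}\,\varepsilon^{c_0}.
$$
*Then, with $C$ depending only on $K$:*

*(i) $|Eh(G)-Eh(\mathcal Z)|\le C\|h\|_*\,\mathcal E$ for every $h\in C^5(\mathbb R^k)$.*

*(ii) If $\min_r\Sigma_{rr}\ge1/K$, then $|P(G\in\mathcal Q)-P(\mathcal Z\in\mathcal Q)|\le C\mathcal E$ for every hyperrectangle $\mathcal Q\subset\mathbb R^k$.*

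For a fixed law with finite fourth moment, $\varepsilon\to0$ as $p_*\to\infty$. If $E|x_1|^{4+\delta_0}<\infty$, then $\varepsilon=O(p_*^{-\min(1,\delta_0/4)})$. For bounded $\Xi$, the error is then polynomially small for all $k\le\exp(p_*^c)$, with $c=c(\delta_0)>0$. This range has the right form, apart from the value of $c$.

**Proposition 1.** *Whenever $p\to\infty$ and $(\log k)/p^2\to\infty$, there are Gaussian models satisfying the assumptions of Theorem 1(ii), with $p_r=p$, $\Xi=2$ and fixed $K$, for which the supremum over $\mathcal Q$ of the difference in (ii) tends to one.*

For $f_r(x)=x^2$ and $D_r=0$, the parameters reduce to
$$
\begin{aligned}
\mu_r&=N_r^{-1}\Big[\{(\operatorname{tr}A_r)^2+\operatorname{tr}A_r^2\}\operatorname{tr}B_r^2+\kappa\sum_\alpha\|\Phi_{r\alpha}\|^4\Big],\\
\Sigma_{rs}&=\frac4{N_rN_s}\big\{\|\mathcal R_{rs}\mathcal R_{rs}^\top\|_F^2+\|\mathcal R^\times_{rs}(\mathcal R^{\times}_{rs})^\top\|_F^2\big\}+O(\theta_r\theta_s).
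\end{aligned} \tag{7}
$$

## 4. Sizes of simultaneous tests

### 4.1 One matrix

**Corollary 1.** *Let $Y_r=A^{1/2}XB^{1/2}$ and $D_r=D$ for all $r$. Write $M_j=M(z_j)$, $L_j=L(z_j)$ and $\vartheta=N^{-1}\operatorname{tr}(AM_1AM_2)\operatorname{tr}(B^2L_1L_2)$. Up to an error $O(N^{-1})$ in $\Sigma_{rs}$, the kernel (6) may be replaced by*
$$
-2\log(1-\vartheta)+\frac\kappa N\sum_i(A^{1/2}M_1A^{1/2})_{ii}(A^{1/2}M_2A^{1/2})_{ii}\sum_j(BL_1)_{jj}(BL_2)_{jj}.
$$

The main theorem of Yu, Xie and Zhou is the special case in which $k$ is fixed, $D=0$, $p/n\to0$, the $f_r$ are analytic, and $A$ is diagonal or $\kappa=0$. Section G.2 compares the formulas.

### 4.2 Scanning over variables and periods

Here and in Section 5, assume model (1) with a fixed law of the entries, $\|\Sigma_V\|\le K$, $\operatorname{tr}\Sigma_V=q$, $p\to\infty$ and $p/(Tq)\to0$. Assume the null hypothesis $\Sigma_U=\Sigma_{U_0}>0$. Put $\tilde{\mathsf Y}_t=\Sigma_{U_0}^{-1/2}\mathsf Y_t$ and $\bar\lambda=q^{-1}\operatorname{tr}\Sigma_V^2$.

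Let $P_r$ be a $p_r\times p$ matrix with orthonormal rows and let $J_r\subset\{1,\dots,T\}$, with $p_r\ge p/K$ and $|J_r|\ge T/K$. Form $\bar S_r$ from $Y_r=(P_r\tilde{\mathsf Y}_t)_{t\in J_r}$ with $D_r=0$.

**Corollary 2 (Scan test).** *If $E|x_1|^{4+\delta_0}<\infty$, there is $c=c(\delta_0)>0$ such that, for $\log k\le\min(p,Tq/p)^c$,*
$$
\sup_y\Big|P\Big(\max_r\frac{\operatorname{tr}\bar S_r^2-\mu_r}{2\bar\lambda}\le y\Big)-P\big(\max_r\mathcal Z_r^0\le y\big)\Big|\to0 .
$$
*Here $\mu_r$ is given by (7), and $\mathcal Z^0$ is centred Gaussian with*
$$
\operatorname{cov}(\mathcal Z_r^0,\mathcal Z_s^0)=\frac{\|P_rP_s^\top\|_F^4\,|J_r\cap J_s|^2}{p_rp_s|J_r||J_s|}.
$$

The law of $\mathcal Z^0$ depends only on the design of the scan. As in the test based on a single statistic, $\mu_r$ and $\bar\lambda$ involve nuisance parameters.

### 4.3 Unfoldings of a tensor

Take a tensor of order $d$ with $N$ entries satisfying Condition 1(1), multiplied along each mode by an orthogonal matrix. This is the form of whitened tensor data. For $I\subset\{1,\dots,d\}$, let $p_I$ be the product of the mode sizes in $I$, with $p_\emptyset=1$, and let $Y_I$ be the $p_I\times p_{I^c}$ unfolding. For Gaussian tensors, the first-order joint behaviour of these matrices was studied by Dartois, Lionni and Nechita (2020).

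**Corollary 3 (Unfoldings).** *Theorem 1 applies, with $D_I=0$ and $\Xi=2$, to any family of unfoldings with $p_I\le Kp_{I^c}$. If $a_{Il}=\pi^{-1}\int_0^\pi f_I(\theta_I+2\cos u)\cos(lu)\,du$, then*
$$
\Sigma_{IJ}=(\nu_4-1)a_{I1}a_{J1}+2\sum_{l\ge2}l\,a_{Il}a_{Jl}\big\{p_{I\triangle J}^{\,1-l}+p_{(I\triangle J)^c}^{\,1-l}\big\}.
$$

The order $d$ may grow while the mode sizes stay bounded. Under $4+\delta_0$ moments, all such unfoldings with $p_I\ge(\log N)^{C}$ are covered at once, for a suitable $C=C(\delta_0)$.

## 5. Bootstrapping

The bootstrap of Yu, Xie and Zhou requires estimators of $\nu_4$ and $\Sigma_V$, the latter consistent in spectral norm at a prescribed rate. Formula (6) justifies a procedure that needs neither.

1. Put $O_{1t}=I$. For $r=2,\dots,k$ and $t\le T$, draw independent Haar orthogonal $p\times p$ matrices $O_{rt}$.
2. Form $\bar S_r$ from $Y_r=(O_{r1}\tilde{\mathsf Y}_1,\dots,O_{rT}\tilde{\mathsf Y}_T)$ with $D_r=0$.
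3. Record the rank of $\operatorname{tr}f(\bar S_1)$ among the $k$ values $\operatorname{tr}f(\bar S_r)$.

Rotations change the law of non-Gaussian data, so this is not an exact randomization test.

**Theorem 2 (Bootstrap consistency).** *Let $\nu_4<\infty$ and $T\to\infty$. Fix $k$ and an infinitely differentiable $f$ that is not affine on $[-2,2]$. Under the null hypothesis, ties have vanishing probability, and the rank converges in law to the uniform distribution on $\{1,\dots,k\}$.*

The rotations preserve $\operatorname{tr}\bar S_1$, so the overall scale has to be tested separately.

## 6. Discussion

We have not optimized $c_0$, $C_0$ or $j_0$. For one statistic in the classical models, the rates cited in Section 1 are sharper. The largest admissible exponent $c$ in $k=\exp(p^c)$ is at most $2$, and we do not know its value. The rank-one assumption is used only for non-Gaussian variables. Complex entries and indefinite $B$, which Ren et al. (2026) allow for one matrix with $p\asymp n$, are not treated here.

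## Appendix A. Outline of the proof

Section B truncates the variables. Sections C and D compute the mean and the covariance for Gaussian variables, with polynomially small errors. Section E controls the resolvent for general variables. Section F compares $G$ with a modified Gaussian model and applies Stein's method to that model. The modification is needed because, for $\kappa<0$, the fourth cumulant lowers the covariance, and this cannot be imitated by adding independent noise.

**Notation.** Constants $C,c>0$ depend only on $K$. The spectral parameter ranges over a bounded subset of $\mathbb C\setminus\mathbb R$, and $\eta=\min(1,|\Im z|)$. With two spectral parameters we take the smaller $\eta$. We write $X\prec a$, or $X=O_\prec(a)$, if
$$
\|X\|_{L^q}\le C(q/\eta)^{C_1}a\quad\text{for all exponents }q\ge2,
$$
with $C_1$ absolute. Such bounds can be multiplied, and they can be summed by Minkowski's inequality. Using the exponent $q(1+\log k)$ shows that
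$$
X_r\prec a\ \ (r\le k)\quad\Longrightarrow\quad\max_r|X_r|\prec(1+\log k)^{C_1}a. \tag{A.1}
$$

Until Section F.3, each $f_r$ is supported in the $K^{-1}$-neighbourhood of $\mathcal I_r$ and has $j_0$ derivatives bounded by $C$. Such an $f$ has a compactly supported extension $\tilde f$ to $\mathbb C$ with $|\bar\partial\tilde f|\le C\eta^{j_0-1}$. If $\phi$ is analytic off $\mathbb R$ and $|\phi|\le C\eta^{1-j_0}$, then $\langle f,\phi\rangle=\pi^{-1}\int_{\mathbb C}\phi\,\bar\partial\tilde f$ (Hörmander, 1990, Theorem 3.1.11). The same holds for $f'$, with one derivative fewer. For $j_0$ large enough, each bound $\phi\prec a$ proved below therefore passes to $\langle f,\phi\rangle$ and $\langle f',\phi\rangle$, with no factor of $\eta$.

**Tools.** Let $g,\tilde g$ be independent standard Gaussian vectors, and let $H,\tilde H$ be smooth with polynomially bounded derivatives. The product $(\cdot,\cdot)$ and covariances are bilinear.

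- **(T1)** $\|H(g)-EH(g)\|_{L^q}\le Cq^{1/2}\big\|\,\|\nabla H\|\,\big\|_{L^q}$ (Pisier, 1986).
- **(T2)** We have (see Nourdin and Peccati, 2012)
$$
\operatorname{cov}(H,\tilde H)=\sum_{j\ge1}\frac{(E\nabla^jH,E\nabla^j\tilde H)}{j!}=\int_0^1E\big(\nabla H(g),\nabla\tilde H(ug+\sqrt{1-u^2}\,\tilde g)\big)du ,
$$
and $\sum_{j>J}\|E\nabla^jH\|^2/j!\le E\|\nabla H\|^2/J$.
- **(T3)** For martingale differences $d_\alpha$ in a Hilbert space,
$$
\Big\|\sum d_\alpha\Big\|_{L^q}\le Cq\Big\{\Big\|\Big(\sum E_{\alpha-1}\|d_\alpha\|^2\Big)^{1/2}\Big\|_{L^q}+\big\|\max\|d_\alpha\|\big\|_{L^q}\Big\}
$$
(Pinelis, 1994). For non-negative $X_\alpha$, $\|\sum E_{\alpha-1}X_\alpha\|_{L^q}\le q\|\sum X_\alpha\|_{L^q}$ (Garsia, 1973).
- **(T4)** For $0<a\le1$, there is $h_a:\mathbb R^k\to[0,1]$ equal to $1$ on $\{\max y_r\le0\}$ and to $0$ on $\{\max y_r\ge a\}$, with $\|h_a\|_*\le C\{(1+\log k)/a\}^5$. It is a smooth step applied to $\beta^{-1}\log\sum e^{\beta y_r}$, with $\beta=2(1+\log k)/a$. If $\mathcal Z$ is Gaussian with variances at least $1/K$, then $P(\mathcal Z\le y+a)-P(\mathcal Z\le y)\le Ca(1+\log k)^{1/2}$, by Nazarov's inequality. See Chernozhukov et al. (2013, 2017).

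**Linearization.** We drop $r$ when only one matrix is involved. Put $\sigma=N^{-1/2}=\theta/p$, $Z=\sigma^{1/2}Y$, $R=(\bar S-z)^{-1}$ and $Q=I-Z^\top RZ$. As in Knowles and Yin (2017), let
$$
\mathcal G=\begin{pmatrix}D-\sigma\operatorname{tr}(B)A-z&Z\\Z^\top&-I\end{pmatrix}^{-1}=\begin{pmatrix}R&RZ\\Z^\top R&-Q\end{pmatrix},\qquad [Z]=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.
$$
With $\mathcal L=\operatorname{tr}\log(\bar S-z)$,
$$
\operatorname{tr}f(\bar S)=\langle f,\operatorname{tr}R\rangle=\langle f',\mathcal L\rangle,\qquad d\mathcal L=\operatorname{tr}(\mathcal G[dZ]),\qquad d\mathcal G=-\mathcal G[dZ]\mathcal G. \tag{A.2}
$$
Substituting $ZZ^\top=(\bar S-z)+z-D+\sigma\operatorname{tr}(B)A$ in $RZZ^\top R^*$ gives, for every $Z$,
$$
\|RZ\|\le C\eta^{-1}\theta^{-1/2}. \tag{A.3}
$$

## Appendix B. Truncation

Write $\sigma^{1/2}\Phi_\alpha=w_\alpha u_\alpha v_\alpha^\top$, with unit vectors $u_\alpha,v_\alpha$ and $w_\alpha\ge0$. The Kronecker covariance gives
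$$
\Big\|\sum w_\alpha^2u_\alpha u_\alpha^\top\Big\|\le\frac C\theta,\qquad\Big\|\sum w_\alpha^2v_\alpha v_\alpha^\top\Big\|\le C\theta,\qquad\sum w_\alpha^2|u_\alpha^\top\Omega v_\alpha|^2\le C\sigma\|\Omega\|_F^2 \tag{B.1}
$$
for all $\Omega$. Hence $w_\alpha^2\le C\sigma$. The weights $\pi_\alpha=\sigma w_\alpha^2$ satisfy $\sum\pi_\alpha\le C$ and $w_\alpha^4\le C\pi_\alpha$.

Let $\bar w_\alpha=\max_rw_{r\alpha}\le Cp_*^{-1/2}$, so that $\sum\bar w_\alpha^4\le\Xi$. Discard the indices with $\bar w_\alpha=0$. Put $\delta=\varepsilon^{1/5}\ge p_*^{-1/5}$. We may assume that $\delta$ is small and $\Xi\delta\le1$, since otherwise Theorem 1 is trivial. Then $t_\alpha:=\delta/\bar w_\alpha\ge p_*^{1/4}$.

Let $\beta_\alpha=t_\alpha^{-2}E\{x_\alpha^2I(|x_\alpha|>t_\alpha)\}\le\varepsilon t_\alpha^{-4}$. Let $\mathcal A$ be the union of $\{|x_\alpha|>t_\alpha\}$ and an independent event of probability $\beta_\alpha$. Then $\beta_\alpha\le P(\mathcal A)\le2\beta_\alpha$. If $\beta_\alpha>0$, it follows that $E(x_\alpha^2\mid\mathcal A)\le2t_\alpha^2$. On $\mathcal A$, replace $x_\alpha$ by $\pm E(x_\alpha^2\mid\mathcal A)^{1/2}$, with a random sign that preserves the conditional mean.

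The resulting independent variables $\hat x_\alpha$ have mean $0$ and variance $1$, and
$$
|\hat x_\alpha|\bar w_\alpha\le\sqrt2\,\delta\le1,\qquad E\hat x_\alpha^4=\nu_4+O(\varepsilon),\qquad P(\hat x\ne x)\le2\Xi\delta. \tag{B.2}
$$
Applied to standard Gaussian variables $g_\alpha$, the construction gives symmetric $\hat g_\alpha$ with the same uniform bound and $E\hat g_\alpha^4=3+O(\varepsilon)$. Moreover, $P(\hat g\ne g)\le C\sum t_\alpha^{-8}\le C\Xi\delta^2\le C\delta$.

## Appendix C. The non-random part with Gaussian entries

In Sections C and D, $x=g$ is Gaussian. After adding coordinates if necessary, $Y_r=A_r^{1/2}X_rB_r^{1/2}$, where $\operatorname{Vec}X_r=O_rg$ and $O_rO_r^\top=I$. In particular, $\|Y\|\prec n^{1/2}$.

### C.1 Basic identities

Let $\mathcal H=\operatorname{diag}(I,\theta^{1/2}I)\,\mathcal G\operatorname{diag}(I,\theta^{1/2}I)$. By (A.3) and $\theta^{1/2}Z=n^{-1/2}Y$, we have $\|\mathcal H\|\prec1$. Since $\mathcal H+\operatorname{diag}(0,\theta I)$ has rank $p$, also $\|\mathcal H\|_F\prec p^{1/2}$. Because $d\mathcal H=-p^{-1/2}\mathcal H[dY]\mathcal H$, (T1) gives
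$$
\operatorname{tr}\{\Omega(\mathcal H-E\mathcal H)\}\prec p^{-1/2}\|\Omega\|_F \tag{C.1}
$$
for deterministic $\Omega$. Thus $\hat\omega=p^{-1}\operatorname{tr}(AR)$ and $\bar\omega=E\hat\omega$ satisfy $\hat\omega-\bar\omega\prec p^{-1}$.

Take $v=\Im z>0$. The function $\bar\omega$ is the Stieltjes transform of a measure with mass in $[1/K,K]$ and second moment $p^{-1}E\operatorname{tr}(A\bar S^2)\le C$. Hence $\Im\bar\omega\ge cv$ and $|\bar\omega|\le K/v$. Let $\bar M,\bar L$ be the matrices in (4) evaluated at $\bar\omega$. We have $\Im\tau(\bar\omega)\ge0$, and $|1+b\bar\omega|\ge\Im\bar\omega/|\bar\omega|$ for real $b$. Therefore $\|\bar M\|,\|\bar L\|\prec1$.

For a deterministic function $W$ of $B$, put $S_W=n^{-1}YWY^\top$. Gaussian integration by parts, with $EZ_{ij}Z_{i'j'}=\sigma A_{ii'}B_{jj'}$, yields
$$
E(RS_W)+\theta E(\hat\omega RS_{BW})=n^{-1}\operatorname{tr}(BW)E(R)A-\sigma E(RARS_{BW}), \tag{C.2}
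$$
$$
I-EQ=\theta B\,E(\hat\omega Q)-\sigma B\,E(Z^\top RARZ). \tag{C.3}
$$
Take $W=\bar L$ in (C.2). Use $S_{\bar L}+\theta\bar\omega S_{B\bar L}=\theta(\bar S-D)+n^{-1}\operatorname{tr}(B)A$ and $n^{-1}\operatorname{tr}(B-B\bar L)=\theta\tau(\bar\omega)$, and divide by $\theta$. This gives
$$
ER-\bar M=p^{-1}E(RARS_{B\bar L})\bar M+E\{(\hat\omega-\bar\omega)RS_{B\bar L}\}\bar M. \tag{C.4}
$$
In particular, $\|ER-\bar M\|\prec p^{-1}$.

### C.2 Proof of Lemma 1

Regard $M,L,\chi$ as functions of a free variable $w\in\mathbb C^+$, and let $\phi(w)=p^{-1}\operatorname{tr}\{AM(w)\}$. We have $\tau(w_1)-\tau(w_2)=(w_1-w_2)n^{-1}\operatorname{tr}\{B^2L(w_1)L(w_2)\}$. The resolvent identity and the Cauchy–Schwarz inequality give
$$
|\phi(w_1)-\phi(w_2)|\le\{\chi(w_1)\chi(w_2)\}^{1/2}|w_1-w_2|,\qquad \Im\phi(w)=\frac vp\operatorname{tr}(AMM^*)+\chi(w)\Im w. \tag{C.5}
$$
So every fixed point has $\chi<1$, and there is at most one.

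By (C.4), $\bar\omega-\phi(\bar\omega)\prec p^{-1}$. Replacing $A,B,D$ by their Kronecker products with $I_j$ leaves $\phi$ unchanged. Letting $j\to\infty$ gives a fixed point $\omega$ with $\Im\omega\ge cv$ and $|\omega|\le K/v$. It is analytic in $z$ by the implicit function theorem. Since $|\omega|^2\le Kp^{-1}\operatorname{tr}(AMM^*)$, (C.5) gives
$$
1-\chi\ge c\eta^2,\qquad\|M\|,\ \|L\|,\ |\Delta|^{-1}\prec1. \tag{C.6}
$$
We extend to the lower half-plane by conjugation.

Now let $|z|>\varrho$. On the disc $|w|\le\{(1+\theta)\|B\|\}^{-1}$ we have $|\tau(w)|\le\|B\|$, so $\phi$ maps this disc into its interior. By the Schwarz lemma, the iterates of $0$ converge to a fixed point with $|\phi'|<1$, which is analytic in $z$. For $z\in\mathbb C^+$ it lies in $\mathbb C^+$, and so equals $\omega$. For real $z$ it is real, and $\chi=\phi'(\omega)<1$.

Finally, $\Im M>0$ on $\mathbb C^+$ and $zM\to-I$ at infinity. Hence $p^{-1}\operatorname{tr}M$ is the Stieltjes transform of a probability distribution, which is supported in $\mathcal I$. ∎

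### C.3 The mean

**Lemma 2.** *We have $\|ER-M\|+\|EQ-L\|\prec p^{-1}$, $E(RZ)=0$, and*
$$
E\operatorname{tr}f(\bar S)=p\int f\,dF+\tfrac12\langle f',\log\Delta\rangle+O(p^{-1/2}).
$$

*Proof.* Let $e=|\bar\omega-\phi(\bar\omega)|\prec p^{-1}$. By (C.5), $\chi(\bar\omega)\le1+e/\Im\bar\omega$. If $e/\Im\bar\omega\le(1-\chi)/2$, then $\chi(\bar\omega)\chi\le1-(1-\chi)/2$, and (C.5) gives $\bar\omega-\omega\prec e$. Otherwise $e\ge c\eta^3$, and the same bound is trivial. Thus $\bar\omega-\omega\prec p^{-1}$. The first claim follows from (C.3), (C.4) and (A.3). The second follows from the symmetry $Z\mapsto-Z$.

Let $a_j=p^{-1}\operatorname{tr}\{(AM)^j\}$ and $\tilde a_j=p^{-1}\operatorname{tr}\{M(AM)^j\}$. The first two derivatives of $\tau$ at $\omega$ are $\tau_1=n^{-1}\operatorname{tr}\{(BL)^2\}$ and $\tau_2=-2\theta n^{-1}\operatorname{tr}\{(BL)^3\}$. Note that $\Delta=1-a_2\tau_1$.

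Replace $D$ by $D+tA$, $|t|\le1$, and mark the resulting quantities by $t$. Taking $W=BLL_t$ in (C.2) gives
$$
\|E(R_tS_{BL})-n^{-1}\operatorname{tr}(B^2LL_t)M_tA\|\prec p^{-1}.
$$
By (C.6), both terms have second $t$-derivatives of norm $O_\prec(1)$. At $t=0$ we have $\dot R=-RAR$, $\dot\omega=-a_2/\Delta$ and $\dot M=-MAM/\Delta$. A difference quotient with step $p^{-1/2}$ gives, in spectral norm,
$$
E(RARS_{BL})=\Delta^{-1}(\tau_1MAM+\tfrac12a_2\tau_2M)A+O_\prec(p^{-1/2}).
$$

Let $\Omega$ be $I$ or $A$. By (T1), $\operatorname{tr}(\Omega RS_{B\bar L}\bar M)$ has variance $O_\prec(1)$. The last term of (C.4) therefore contributes $O_\prec(p^{-1})$ to the trace against $\Omega$. Also, $\bar M-M=\tau_1(\bar\omega-\omega)MAM+O_\prec(p^{-2})$. Hence
$$
E\operatorname{tr}\{\Omega(R-M)\}=\tau_1(\bar\omega-\omega)\operatorname{tr}(\Omega MAM)+\frac{\operatorname{tr}\{\Omega(\tau_1MAMAM+\frac12a_2\tau_2MAM)\}}{p\Delta}+O_\prec(p^{-1/2}).
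$$
The case $\Omega=A$ gives $p(\bar\omega-\omega)=\Delta^{-2}(\tau_1a_3+\frac12a_2^2\tau_2)+O_\prec(p^{-1/2})$. The case $\Omega=I$ then gives
$$
E\operatorname{tr}(R-M)=\frac{\tau_1\tilde a_2}{\Delta}+\frac{\tilde a_1(\tau_1^2a_3+\frac12a_2\tau_2)}{\Delta^2}+O_\prec(p^{-1/2}).
$$
The $z$-derivatives are $\omega'=\tilde a_1/\Delta$, $a_2'=2(\tilde a_2+\tau_1\omega'a_3)$ and $\tau_1'=\tau_2\omega'$. So the main term is $-\frac12(\log\Delta)'$. Pairing with $f$ finishes the proof. ∎

## Appendix D. The random part with Gaussian entries

Put $P_1=p^{-1/2}A^{1/2}MA^{1/2}$ and $P_2=n^{-1/2}BL$. These matrices are complex symmetric, with $\|P_j\|\prec p^{-1/2}$, $\|P_j\|_F\prec1$ and $\|P_1\|_F^2\|P_2\|_F^2=\chi$.

### D.1 Properties of the kernel

By the Takagi factorization, $P_j=\Pi_j^\top\Pi_j$, where $\|\Pi_j\|^2=\|P_j\|$ and the Schatten $4$-norm of $\Pi_j$ is $\|P_j\|_F^{1/2}$. The cross-covariance $\Gamma=O_rO_s^\top$ is a contraction. View it as a tensor with four legs, namely the row and column indices of $X_r$ and of $X_s$. Apply the corresponding $\Pi$ to each leg, and call the result $\hat\Gamma$. Hölder's inequality for Schatten norms gives
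$$
\|\hat\Gamma\|_F\le(\chi_r\chi_s)^{1/4}<1. \tag{D.1}
$$
Contracting one leg with a unit vector replaces one $\Pi$ by a row vector of norm $O_\prec(p_*^{-1/4})$. The same inequality then shows that
$$
\hat\Gamma\text{, as a map from any one leg to the other three, has norm at most }\epsilon_2:=C\eta^{-C_1}p_*^{-1/4}. \tag{D.2}
$$

Each of $\mathcal T_{rs}$ and $\mathcal T^\times_{rs}$ has the same non-zero eigenvalues as $HH^\top$, for a matrix $H$ obtained by rearranging $\hat\Gamma$. The sum of the moduli of its eigenvalues is thus at most $(\chi_r\chi_s)^{1/2}$. So $\Lambda_{rs}$ is analytic off $\mathcal I_r$ and $\mathcal I_s$, and $\Lambda_{rs}\prec1$ by (C.6).

Let $C_{rl}\in(\mathbb C^m)^{\otimes2l}$ have the entries
$$
N_r^{-l/2}\operatorname{tr}(M_r\Phi_{r\alpha_1}L_r\Phi_{r\alpha_2}^\top\cdots M_r\Phi_{r\alpha_{2l-1}}L_r\Phi_{r\alpha_{2l}}^\top),
$$
and let $\mathsf s$ shift the indices cyclically. Then $\operatorname{tr}\mathcal T_{rs}^l=(C_{rl},C_{sl})$ and $\operatorname{tr}(\mathcal T^\times_{rs})^l=(C_{rl},\mathsf sC_{sl})$. Also $\mathsf s^2C_{rl}=C_{rl}$ and $\mathsf sC_{r1}=C_{r1}$. Therefore
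$$
\Lambda_{rs}=2(C_{r1},C_{s1})+\kappa\sum_\alpha(C_{r1})_{\alpha\alpha}(C_{s1})_{\alpha\alpha}+\sum_{l\ge2}\frac1l\big((I+\mathsf s)C_{rl},(I+\mathsf s)C_{sl}\big).
$$
The tensors $\langle f_r',C_{rl}\rangle$ are real and $\kappa\ge-2$, so $\Sigma$ is non-negative definite.

### D.2 The expected derivatives

Let $\mathcal P=p^{-1/2}\operatorname{diag}(A,B)^{1/2}\mathcal H\operatorname{diag}(A,B)^{1/2}$ and $\bar{\mathcal P}=\operatorname{diag}(P_1,-P_2)$. Then $d\mathcal L=\operatorname{tr}(\mathcal P[dX])$ and $d\mathcal P=-\mathcal P[dX]\mathcal P$. By (C.1) and Lemma 2,
$$
\|\mathcal P\|\prec p^{-1/2},\qquad\|\mathcal P\|_F\prec1,\qquad\operatorname{tr}\{\Omega(\mathcal P-\bar{\mathcal P})\}\prec p^{-1}\|\Omega\|_F. \tag{D.3}
$$

Take $j$ points, each with a row leg and a column leg. Let $\mathfrak m$ range over the perfect matchings of the $2j$ legs that join the points into one cycle. Let $\mathcal P^{\mathfrak m}$ be the tensor product, over the edges of $\mathfrak m$, of the corresponding blocks of $\mathcal P$. Repeated differentiation in $X$ gives
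$$
\nabla^j\mathcal L=\mathcal D_j(\mathcal P):=2(-1)^{j-1}\sum_{\mathfrak m}\mathcal P^{\mathfrak m},
$$
where the factor $2$ counts the directions of a cycle.

Call an edge *mixed* if it joins a row leg to a column leg. Every $\mathfrak m$ has equally many row–row and column–column edges. At most $(j-1)!(j+1)^e$ matchings have $e$ or fewer mixed edges. The number with no mixed edge is $(j-1)!$ for even $j$, and $0$ for odd $j$.

**Lemma 3.** *Let $J\ge2$ and $\epsilon_1=C(J/\eta)^{C_1}p^{-1/2}$, with $C,C_1$ large enough. If $8J^3\epsilon_1\le1$, then for $j\le J$,*
$$
\|\mathcal D_j(\bar{\mathcal P})\|^2\le Cj!,\qquad\|E\nabla^j\mathcal L-\mathcal D_j(\bar{\mathcal P})\|^2\le CJ^3\epsilon_1\,j!.
$$

*Proof.* Let $H,\tilde H$ be independent, each being either a copy of $\mathcal P$ or the constant $\bar{\mathcal P}$. Let $o_{ab}=\operatorname{tr}(H_{ab}\tilde H_{ab}^*)$ be the overlaps of their blocks. Put
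$$
\zeta=1+\|H\|_F\|\tilde H\|_F+p\|H\|\|\tilde H\|\prec1.
$$
Conditioning in (D.3) gives $o_{12}\prec p^{-1}$ and $o_{11}o_{22}-\chi\prec p^{-1}$. By (C.6), the constants in $\epsilon_1$ can be chosen so that $\|o_{11}o_{22}\|_{L^J}\le1$, while $o_{12}$, $o_{11}o_{22}-\chi$ and $\zeta^2p^{-1/2}$ have $L^J$ norms at most $\epsilon_1$.

The Hermitian inner product of $H^{\mathfrak m}$ and $\tilde H^{\mathfrak m'}$ factorizes over the cycles that $\mathfrak m\cup\mathfrak m'$ forms on the legs. A common edge contributes an overlap. A cycle with $i\ge2$ edges from each matching contributes a trace of modulus at most
$$
\|H\|_F\|\tilde H\|_F(\|H\|\|\tilde H\|)^{i-1}\le(\zeta p^{-1/2})^i .
$$

Suppose that $b$ edges of $\mathfrak m$ are not in $\mathfrak m'$, and that $e$ common edges are mixed. The numbers of common row–row and column–column edges differ by at most $b$. So the inner product is at most $|o_{11}o_{22}|^i|o_{12}|^e(\zeta^2p^{-1/2})^b$ in modulus, for some $i\le j-e-b$. By Hölder's inequality, its expectation is at most $\epsilon_1^{b+e}$ in modulus.

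For such a pair, $\mathfrak m$ has at most $b+e$ mixed edges. Given $\mathfrak m$, there are at most $(2j^2)^b$ choices of $\mathfrak m'$. The number of pairs is therefore at most $(j-1)!(4j^3)^{b+e}$. Separating the case $b=e=0$, we get
$$
\frac1{j!}E\big(\mathcal D_j(H),\overline{\mathcal D_j(\tilde H)}\big)=\frac4j\chi^{j/2}I(j\text{ even})+O(J^3\epsilon_1).
$$
The main term is the same for all choices of $H,\tilde H$. Expanding the squared norm proves the lemma. ∎

Take $j=J=2$ and return to the coordinates $g_\alpha$. The diagonal entries of $\mathcal D_2(\bar{\mathcal P})$ become $2\gamma_\alpha$, so
$$
\sum_\alpha|E\partial_\alpha^2\mathcal L-2\gamma_\alpha|^2\prec p^{-1/2}. \tag{D.4}
$$
If $64\epsilon_1>1$, this follows instead from the trivial bound $O_\prec(1)$.

### D.3 The covariance

**Lemma 4.** *Let $\Lambda^0_{rs}$ be (6) with $\kappa=0$. For an absolute $c_1>0$,*
$$
\operatorname{cov}\{\mathcal L_r(z_1),\mathcal L_s(z_2)\}-\Lambda_{rs}^0\prec p_*^{-c_1}.
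$$

*Proof.* By (T2), the covariance is $\sum_j(E\nabla^j\mathcal L_r,\Gamma^{\otimes j}E\nabla^j\mathcal L_s)/j!$. The terms with $j>J$ sum to $O_\prec(J^{-1})$. For $j\le J$, Lemma 3 lets us replace the expected derivatives by $\mathcal D_j(\bar{\mathcal P})$, with total error $O(J^{5/2}\epsilon_1^{1/2})$.

Only even $j=2l$ and matchings without mixed edges remain. Such a matching is a cycle through the $j$ points whose edges alternate between row type and column type. Fix one such $\mathfrak m$. By relabelling, the $j$th term is $(4/j)\sum_{\mathfrak m'}\mathcal V(\mathfrak m')$. Here $\mathcal V(\mathfrak m')$ is obtained by placing $\hat\Gamma$ at each point, and contracting the $r$-legs along $\mathfrak m$ and the $s$-legs along $\mathfrak m'$.

For $l=1$, the term equals $2\operatorname{tr}\mathcal T_{rs}$. For $l\ge2$, two matchings $\mathfrak m'$ have the same underlying cycle as $\mathfrak m$: one keeps the edge types and the other exchanges them. Together they contribute $(2/l)\{\operatorname{tr}\mathcal T_{rs}^l+\operatorname{tr}(\mathcal T_{rs}^\times)^l\}$. These correspond to the dihedral pairings of the moment method (Schenker and Schulz-Baldes, 2007).

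Suppose instead that the cycle of $\mathfrak m'$ omits $b\ge1$ edges of the cycle of $\mathfrak m$. There are at most $2(2j^2)^b$ such $\mathfrak m'$. At least $b/2$ of the omitted edges have the same type, and so have disjoint endpoints. The endpoints of an omitted edge are joined by exactly one contraction. By (D.1) and (D.2), merging them gives a tensor of Frobenius norm at most $\epsilon_2$.

Now merge the remaining tensors one at a time, contracting all common legs at each step. The Frobenius norm is submultiplicative under this operation, so $|\mathcal V(\mathfrak m')|\le\epsilon_2^{b/2}$ when $\epsilon_2\le1$. If $4J^2\epsilon_2^{1/2}\le1$, these terms sum to $O(J^3\epsilon_2^{1/2})$ over all $j\le J$.

The terms of $\Lambda_{rs}^0$ with $2l>J$ sum to $O_\prec(J^{-1})$, by Section D.1 and (C.6). Choose $J=\lceil p_*^{c_1}\rceil$ with $c_1$ small. If $\eta\ge1/J$, the smallness conditions hold for large $p_*$, and all errors are $O_\prec(J^{-1})$. If $\eta<1/J$, the claim holds because both sides are $O_\prec(1)$. ∎

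## Appendix E. The resolvent with general entries

For $0\le t\le1$, let the independent variables $\xi_\alpha$ have the law of $\hat x_\alpha$ with probability $t$, and that of $\hat g_\alpha$ otherwise. This is the interpolation of Knowles and Yin (2017). The $t$-derivative of an expectation is a sum over $\alpha$ of the differences obtained by putting fresh copies of $\hat x_\alpha$ and $\hat g_\alpha$ in coordinate $\alpha$. All matrices are now built from $\xi$.

**Lemma 5.** *Uniformly in $t$ and in real deterministic unit vectors $\mathbf a,\mathbf b$,*
$$
\mathbf a^\top\{\mathcal G-\operatorname{diag}(M,-L)\}\mathbf b\prec\delta^{1/2}.
$$

*Proof.* By polarization, it suffices to treat $\Theta=\mathbf a^\top\mathcal G\mathbf a$, with $\mathbf a=(\mathbf a_1,\mathbf a_2)$.

**Step 1: sums over $\alpha$.** For deterministic $v$ with $\|v\|\le1$, (B.1) and (T3) give
$$
\|Zv\|\prec1,\qquad E\|Zv\|^4\le C(\theta^2+\sigma\theta)\le C\theta^2. \tag{E.1}
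$$
The same holds for $Z_\alpha$, the matrix $Z$ with $\xi_\alpha$ set to zero.

The blocks of $\mathcal G\mathbf a$ are $y_1=R(\mathbf a_1+Z\mathbf a_2)$ and $y_2=Z^\top y_1-\mathbf a_2$. So $\|y_1\|\prec1$, and $\|y_2\|\prec\theta^{-1/2}$ by (A.3). Put $e_\alpha=(u_\alpha^\top y_1,v_\alpha^\top y_2)^\top$. Then $\|e_\alpha\|\prec1$ by (E.1), and (B.1) gives
$$
\sum w_\alpha^2|e_{\alpha1}e_{\alpha2}|^2\prec p^{-1},\qquad\sum\pi_\alpha\|e_\alpha\|^2\prec p^{-1}. \tag{E.2}
$$

**Step 2: one coordinate.** Give coordinate $\alpha$ a value $x$ with $|x|\bar w_\alpha\le1$. Quantities written without the argument $x$ are evaluated at $\xi_\alpha$. Let $\mathcal G_\alpha(x)$ be the $2\times2$ compression of $\mathcal G$ to the vectors $(u_\alpha,0)$ and $(0,v_\alpha)$. Its norm is at most
$$
\zeta_\alpha:=C\eta^{-1}(2+\|Z_\alpha v_\alpha\|)^2\prec1,
$$
and its off-diagonal entry is at most $\eta^{-1}(\|Z_\alpha v_\alpha\|+|x|w_\alpha)$ in modulus.

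Let $\mathsf J$ exchange the two coordinates of $\mathbb C^2$. The resolvent identity gives $e_\alpha(x)=e_\alpha-(x-\xi_\alpha)w_\alpha\mathcal G_\alpha(x)\mathsf Je_\alpha$. Hence $\bar e_\alpha:=\sup_x\|e_\alpha(x)\|\le3\zeta_\alpha\|e_\alpha\|$. Put $b_\alpha=w_\alpha^2\zeta_\alpha\bar e_\alpha^2$. The variables $\zeta_\alpha,\bar e_\alpha,b_\alpha$ are independent of $\xi_\alpha$. By (E.2) and the Cauchy–Schwarz inequality,
$$
\sum b_\alpha^2+\sum\zeta_\alpha^2w_\alpha^2b_\alpha\prec p^{-1/2}. \tag{E.3}
$$

The $j$th derivative of $\Theta$ in $x$ is $j!(-w_\alpha)^je_\alpha(x)^\top\mathsf J\{\mathcal G_\alpha(x)\mathsf J\}^{j-1}e_\alpha(x)$. Thus $\Theta'(x)=-2w_\alpha e_{\alpha1}(x)e_{\alpha2}(x)$ and $|\Theta''(x)|\le2b_\alpha$. Every term of $\Theta'''(x)$ contains either $e_{\alpha1}(x)e_{\alpha2}(x)$ or the off-diagonal entry of $\mathcal G_\alpha(x)$. Consequently,
$$
\begin{aligned}
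|\Theta'(x)|&\le2w_\alpha|e_{\alpha1}e_{\alpha2}|+2(|x|+|\xi_\alpha|)b_\alpha,\\
|\Theta'''(x)|&\le C\zeta_\alpha^2\big\{w_\alpha^3|e_{\alpha1}e_{\alpha2}|+(|x|+|\xi_\alpha|)w_\alpha^2b_\alpha+w_\alpha\|Z_\alpha v_\alpha\|b_\alpha\big\}.
\end{aligned} \tag{E.4}
$$

**Step 3: fluctuation.** The martingale differences of $\Theta$ are $d_\alpha=(E_\alpha-E_{\alpha-1})\{\Theta(\xi_\alpha)-\Theta(0)\}$. In the conditional second moment of $\Theta(\xi_\alpha)-\Theta(0)$, replace $\xi_\alpha$ by a fresh copy and use (E.4). This gives
$$
E_{\alpha-1}|d_\alpha|^2\le CE_{\alpha-1}(w_\alpha^2|e_{\alpha1}e_{\alpha2}|^2+b_\alpha^2).
$$
The sum over $\alpha$ is $O_\prec(p^{-1/2})$, by (E.2), (E.3) and (T3).

Also, $|\Theta(\xi_\alpha)-\Theta(0)|\le|\xi_\alpha|w_\alpha\bar e_\alpha^2$. For $q\ge8$ we have $\sum E|\xi_\alpha w_\alpha|^q\le C(\sqrt2\delta)^{q/2}$, so $\max|d_\alpha|\prec\delta^{1/2}$. By (T3), $\Theta-E\Theta\prec p^{-1/4}+\delta^{1/2}$.

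**Step 4: mean.** The first two moments of $\hat x_\alpha$ and $\hat g_\alpha$ agree. Taylor's formula at $0$ and (E.4) give
$$
\Big|\frac{d}{dt}E\Theta\Big|\le C\sum_\alpha E\,\zeta_\alpha^2\big\{w_\alpha^3|e_{\alpha1}e_{\alpha2}|+w_\alpha^2b_\alpha+w_\alpha\|Z_\alpha v_\alpha\|b_\alpha\big\}.
$$
The first two sums are $O_\prec(p^{-1/2})$, by (E.2) and (E.3). The third is at most
$$
C\sigma^{-1/2}\sum\pi_\alpha E\big\{\|e_\alpha\|^{4/3}\cdot\|Z_\alpha v_\alpha\|\cdot\zeta_\alpha^5\|e_\alpha\|^{2/3}\big\}\prec\sigma^{-1/2}p^{-2/3}\theta^{1/2}=p^{-1/6}.
$$
Here we used (E.1), (E.2) and Hölder's inequality with exponents $3/2$, $4$ and $12$.

At $t=0$, replacing $\hat g$ by $g$ changes $E\Theta$ by $O_\prec(\delta^{1/2})$, and Lemma 2 then applies. Since $p^{-1/6}\le\delta^{1/2}$, the proof is complete. ∎

## Appendix F. Proof of Theorem 1

In this section, $\prec$ also absorbs absolute powers of $1+\log k$. Vectors in $\mathbb R^k$ carry the maximum norm, which is controlled by (A.1). Assume $\|h\|_*\le1$, and put
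$$
\mathbf F=\big(\operatorname{tr}f_r(\bar S_r)\big)_r,\qquad\mathbf c_\alpha=\big(\langle f_r',\gamma_{r\alpha}\rangle\big)_r,\qquad\mathbf d_\alpha=\big(\langle f_r',\gamma_{r\alpha}^2\rangle\big)_r .
$$
Then $|c_{r\alpha}|\le Cw_{r\alpha}^2$. The centring (5) is $\boldsymbol\mu^0-(\kappa/2)\sum\mathbf d_\alpha$, where $\boldsymbol\mu^0$ is its value for $\kappa=0$.

Let $\lambda=\{(\nu_4-1)/2\}^{1/2}-1$, so that $4\lambda+2\lambda^2=\kappa$. The modified Gaussian model is
$$
\mathbf F^*=\mathbf F(g)+\lambda\sum_\alpha\mathbf c_\alpha(g_\alpha^2-1).
$$

### F.1 Comparison with the modified model

We show that
$$
Eh(G)-Eh(\mathbf F^*-\boldsymbol\mu^0)\prec\Xi\delta^{1/2}. \tag{F.1}
$$

Let $\rho_\alpha=w_\alpha u_\alpha^\top RZv_\alpha$ and $\hat\gamma_\alpha=w_\alpha^2(u_\alpha^\top Ru_\alpha)(v_\alpha^\top Qv_\alpha)$. Increasing $\xi_\alpha$ by $x$ multiplies $\det(\bar S-z)$ by $(1+x\rho_\alpha)^2+x^2\hat\gamma_\alpha$. The first four derivatives of $\mathcal L$ in $\xi_\alpha$ are therefore
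$$
2\rho_\alpha,\qquad2\hat\gamma_\alpha-2\rho_\alpha^2,\qquad4\rho_\alpha^3-12\rho_\alpha\hat\gamma_\alpha,\qquad-12(\hat\gamma_\alpha^2-6\rho_\alpha^2\hat\gamma_\alpha+\rho_\alpha^4). \tag{F.2}
$$
Lemma 5 gives $\rho_\alpha\prec\delta^{1/2}w_\alpha$ and $\hat\gamma_\alpha-\gamma_\alpha\prec\delta^{1/2}w_\alpha^2$. Hence
$$
\partial_\alpha\mathbf F\prec\delta^{1/2}\bar w_\alpha,\qquad\partial_\alpha^2\mathbf F-2\mathbf c_\alpha\prec\delta^{1/2}\bar w_\alpha^2,\qquad\partial_\alpha^4\mathbf F+12\mathbf d_\alpha\prec\delta^{1/2}\bar w_\alpha^4. \tag{F.3}
$$
Moreover, $|\partial_\alpha^j\mathcal L|\le2(j-1)!(w_\alpha\zeta_\alpha)^j$ at every value $x$ of the coordinate with $|x|\bar w_\alpha\le1$.

Enlarge the interpolation to pairs. Let $(\xi_\alpha,\upsilon_\alpha)$ be $(\hat x_\alpha,0)$ with probability $t$, and $(\hat g_\alpha,\lambda(\hat g_\alpha^2-1))$ otherwise. Define
$$
\Psi=h\Big(\mathbf F(\xi)+\sum\mathbf c_\alpha\upsilon_\alpha-\boldsymbol\mu^0+\frac{t\kappa}2\sum\mathbf d_\alpha\Big).
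$$
By Section B, the values of $E\Psi$ at $t=1$ and $t=0$ are the two expectations in (F.1), up to $O(\Xi\delta)$.

Write $\Psi_\alpha^{(i,j)}=\partial_{\xi_\alpha}^i\partial_{\upsilon_\alpha}^j\Psi$. For $i+j\le5$, its supremum over the $\alpha$th pair is $O_\prec(\bar w_\alpha^{i+2j})$ and is independent of that pair. Expand at $(0,0)$, keeping the monomials $\xi^i\upsilon^j$ with $i+2j\le4$. By (B.2) and $\bar w_\alpha\le\delta$, the expected remainder is $O_\prec(\delta\bar w_\alpha^4)$.

For the Gaussian pair, $E\xi^3=E\upsilon=E\xi\upsilon=0$, $E\xi^2\upsilon=2\lambda+O(\varepsilon)$ and $E\upsilon^2=2\lambda^2+O(\varepsilon)$. With $\kappa_{3\alpha}=E\hat x_\alpha^3$, we obtain
$$
\frac d{dt}E\Psi=\sum_\alpha E\Big\{\frac{\kappa_{3\alpha}}6\Psi_\alpha^{(3,0)}+\frac\kappa{24}\Psi_\alpha^{(4,0)}-\lambda\Psi_\alpha^{(2,1)}-\lambda^2\Psi_\alpha^{(0,2)}+\frac\kappa2h'[\mathbf d_\alpha]\Big\}+O_\prec(\Xi\delta). \tag{F.4}
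$$
In (F.4), the derivatives have been moved from $(0,0)$ back to $(\xi_\alpha,\upsilon_\alpha)$. This costs $O_\prec(\bar w_\alpha^5)$ for each $\alpha$; for $\Psi_\alpha^{(3,0)}$, the linear term vanishes because $E\xi_\alpha=0$. All derivatives of $h$ are now evaluated at a point that does not depend on $\alpha$.

By (F.3) and the chain rule, up to errors $O_\prec(\delta^{1/2}\bar w_\alpha^4)$,
$$
\Psi_\alpha^{(4,0)}=-12h'[\mathbf d_\alpha]+12h''[\mathbf c_\alpha,\mathbf c_\alpha],\qquad\Psi_\alpha^{(2,1)}=2h''[\mathbf c_\alpha,\mathbf c_\alpha],\qquad\Psi_\alpha^{(0,2)}=h''[\mathbf c_\alpha,\mathbf c_\alpha].
$$
Since $\kappa/2=2\lambda+\lambda^2$, the last four terms of (F.4) cancel, up to a total of $O_\prec(\Xi\delta^{1/2})$.

It remains to bound the third-order term. As $\|h\|_*\le1$, it suffices to bound, uniformly in $r,s,s'$, the sums over $\alpha$ of
$$
\kappa_{3\alpha}\,\partial_\alpha^3\mathbf F_r,\qquad\kappa_{3\alpha}\,\partial_\alpha \mathbf F_r\,\partial_\alpha^2\mathbf F_s,\qquad\kappa_{3\alpha}\,\partial_\alpha \mathbf F_r\,\partial_\alpha \mathbf F_s\,\partial_\alpha \mathbf F_{s'} .
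$$
By (F.2) and (F.3), each sum has the form $\langle f_r',\sum\rho_{r\alpha}\psi_\alpha\rangle$. Here $\psi_\alpha=\psi_\alpha^0+O_\prec(\delta^{1/2}\bar w_\alpha^2)$, with deterministic $\psi_\alpha^0\prec\bar w_\alpha^2$.

By (B.1) and (A.3), $\sum|\rho_\alpha|^2\le C\sigma p\|RZ\|^2\prec1$. Replacing $\psi_\alpha$ by $\psi_\alpha^0$ therefore costs $O_\prec\{(\Xi\delta)^{1/2}\}$.

Finally, $\sum\rho_\alpha\psi_\alpha^0=\operatorname{tr}(\Omega^\top RZ)$, with $\Omega=\sum\psi_\alpha^0w_\alpha u_\alpha v_\alpha^\top$. The dual form of (B.1) gives $\|\Omega\|_F^2\prec\sigma\Xi$. The real and imaginary parts of $\Omega$ have rank at most $p$, and $p\sigma\le C$, so their nuclear norms are $O_\prec(\Xi^{1/2})$. Applying Lemma 5 to their singular vectors bounds the trace by $O_\prec\{(\Xi\delta)^{1/2}\}$. This proves (F.1).

### F.2 Gaussian approximation of the modified model

Lemma 2 gives $E\mathbf F^*=\boldsymbol\mu^0+O(p_*^{-1/2})$. We have $\operatorname{cov}(\mathbf F_r,g_\alpha^2)=E\partial_\alpha^2\mathbf F_r$ and $\sum_\alpha c_{r\alpha}^2\le C$. Taking $c_1\le1/4$, Lemma 4 and (D.4) give
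$$
\operatorname{cov}(\mathbf F_r^*,\mathbf F_s^*)=\langle f_r',\langle f_s',\Lambda_{rs}^0\rangle\rangle+(4\lambda+2\lambda^2)\sum_\alpha c_{r\alpha}c_{s\alpha}+O(p_*^{-c_1})=\Sigma_{rs}+O(p_*^{-c_1}).
$$

We now use a Stein kernel, as in Chatterjee (2009) and Koike (2019). Let
$$
\mathcal S_{rs}=\int_0^1\big(\nabla \mathbf F_r^*(g),\nabla \mathbf F_s^*(ug+\sqrt{1-u^2}\,\tilde g)\big)du .
$$
Its mean is $\operatorname{cov}(\mathbf F_r^*,\mathbf F_s^*)$. By (D.3) and $|c_{r\alpha}|\le C/p_*$, we have $\|\nabla \mathbf F_r^*\|\prec1$, and the Hessian of $\mathbf F_r^*$ has spectral norm $O_\prec(p_*^{-1})$. So (T1) gives $\mathcal S_{rs}-E\mathcal S_{rs}\prec p_*^{-1}$.

For $\mathcal Z$ independent of $g$, (T2) gives
$$
\frac d{dt}Eh\big\{t^{1/2}(\mathbf F^*-E\mathbf F^*)+(1-t)^{1/2}\mathcal Z\big\}=\frac12\sum_{r,s}E\{\partial_r\partial_sh\cdot(\mathcal S_{rs}-\Sigma_{rs})\}\prec p_*^{-c_1}.
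$$
Together with (F.1), this proves (i) for compactly supported $f_r$.

### F.3 General functions and hyperrectangles

We exclude outlying eigenvalues by the device of Haagerup and Thorbjørnsen (2005). Let $0\le\varphi_r\le1$ be smooth, equal to $1$ near $\mathcal I_r$, and supported in its $(2K)^{-1}$-neighbourhood. For the test function $-\varphi_r$, the pairings in (5) and in $\Sigma$ vanish. The corresponding statistic is $\operatorname{tr}(1-\varphi_r)(\bar S_r)$, which is at least $1$ if an eigenvalue lies outside that neighbourhood.

Apply the case already proved with $h=h_1$ from (T4). Outside an event of probability $C\mathcal E$, no $\bar S_r$ has such an eigenvalue. Multiplying the $f_r$ by smooth cutoffs now proves (i) in general.

For (ii), apply (i) to the $2k$ functions $\pm f_r$ and to translates of $h_a$. By (T4), the difference of probabilities is at most $C(1+\log k)^5(\mathcal Ea^{-5}+a)$. We may assume $\mathcal E\le1$. Take $a=\mathcal E^{1/6}$, and adjust $c_0$ and $C_0$. ∎

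## Appendix G. Proofs of the remaining results

### G.1 Proof of (7) and Proposition 1

The pairing $\langle2x,\phi\rangle$ is $-2$ times the coefficient of $z^{-2}$ in the expansion of $\phi$ at infinity. For $D=0$, (4) gives
$$
M=-z^{-1}I-z^{-3}N^{-1}\operatorname{tr}(A)\operatorname{tr}(B^2)A+O(z^{-4}),\qquad L=I+z^{-1}\theta p^{-1}\operatorname{tr}(A)B+O(z^{-2}).
$$
These expansions give $\mu_r$. In (6), the terms with $l\ge3$ do not contribute, and $l=2$ gives the main term of (7). The term $l=1$ and the term with $\kappa$ contribute $O(\theta_r\theta_s)$.

For the proposition, let $Y_r$ be the entrywise product of one Gaussian $p\times n$ matrix with a sign matrix $E_r$, and let $D_r=0$. Let every $f_r$ be one bounded function equal to $x^2$ on $[-4,4]$. Then $|G_r|\le Cp$. With $H$ the entrywise product of $E_r$ and $E_s$, (7) gives $\Sigma_{rs}=4\|HH^\top\|_F^2/N^2+O(p/n)$.

Choose the signs at random and let $n\to\infty$, with $p$ and $k$ fixed. Then $\Sigma_{rr}\to4$, and $\Sigma_{rs}\to4/p$ for $r\ne s$. So $n$ and the signs can be chosen with $1\le\Sigma_{rr}\le5$ and $E(\mathcal Z_r-\mathcal Z_s)^2\ge1$ for $r\neq s$. By Sudakov's inequality and Gaussian concentration, $\max_r\mathcal Z_r\ge c(\log k)^{1/2}\gg p$ with probability tending to one. ∎

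### G.2 Proof of Corollary 1, and comparison with Yu, Xie and Zhou

Here $\mathcal R=\operatorname{Vec}(A)\operatorname{Vec}(B)^\top$, so $\mathcal T$ has rank one and trace $\vartheta$. The matrix $\mathcal R^\times$ is $A\otimes B$ with its columns permuted, so $\|\mathcal T^\times\|\prec N^{-1}$. By Section D.1, $\sum_{l\ge2}|\operatorname{tr}(\mathcal T^\times)^l|\prec N^{-1}$. Finally, $\gamma_{(i,j)}=N^{-1/2}(A^{1/2}MA^{1/2})_{ii}(BL)_{jj}$. ∎

In the setting of Yu, Xie and Zhou, $L\to I$ and $\tau_1=n^{-1}\operatorname{tr}B^2+o(1)$ on the contour. Their sum $p^{-1}\sum_k\vartheta_k$ is then a Riemann sum for the kernel of Corollary 1.

Their quantity $\mathcal A_p$ equals $\kappa n^{-1}\sum_jB_{jj}^2+\tau_1/\Delta+o(1)$. Linearizing their equation for $\mathcal Y_p$ about the solution of (4) gives $p(m_p+\mathcal X_p)=\operatorname{tr}M+\mathcal A_pa_2'/2+o(1)$, which matches (5). In their arXiv version, the term containing $\mathcal A_p$ in that equation has opposite signs in the main text and in the supplement. The agreement holds with the sign in the supplement.

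### G.3 Proof of Corollaries 2 and 3

For the scan, $\Xi\le C$ and $\|\mathcal R_{rs}^\times\|\le K$. The matrix $\mathcal R_{rs}$ has rank one, with $\|\mathcal R_{rs}\|^2=\|P_rP_s^\top\|_F^2\,|J_r\cap J_s|\,q\bar\lambda$. By (7),
$$
\Sigma_{rs}=4\bar\lambda^2\operatorname{cov}(\mathcal Z_r^0,\mathcal Z_s^0)+O\{p/(Tq)\}.
$$
The interpolation of Section F.2 lets us replace $\mathcal Z$ by $2\bar\lambda\mathcal Z^0$ in Theorem 1(i), at a cost $C\|h\|_*p/(Tq)$. The smoothing in Section F.3 then proves Corollary 2.

For an unfolding, $M_I$ and $L_I$ are scalar matrices. By (4), the product $\phi_I$ of the two scalars satisfies $\phi_I=(\theta_I-z-\phi_I)^{-1}$. Hence $\phi_I(\theta_I+2\cos u\pm i0)=-e^{\mp iu}$ for $0<u<\pi$. Integration by parts gives $\langle f_I',\phi_I^l\rangle=(-1)^{l+1}l\,a_{Il}$.

The matrix $\mathcal R_{IJ}\mathcal R_{IJ}^\top$ has the single non-zero eigenvalue $N/p_{I\triangle J}$, with multiplicity $p_{I\triangle J}$. So $\operatorname{tr}\mathcal T_{IJ}^l=p_{I\triangle J}^{1-l}(\phi_I\phi_J)^l$. For $\mathcal T^\times_{IJ}$, replace $I\triangle J$ by its complement. Also, $\sum_\alpha\gamma_{I\alpha}\gamma_{J\alpha}=\phi_I\phi_J$. Substitution in (6) proves Corollary 3. ∎

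### G.4 Proof of Theorem 2

Condition on the rotations. Then Condition 1 holds, with $A_r=I$, $B_r=I_T\otimes\Sigma_V$ and $\Xi\le C$. Since $M$ is scalar, $\gamma_{r\alpha}$ and $\mu_r$ do not depend on $r$ or on the rotations. Moreover, $\|\mathcal T_{rs}^\times\|\prec N^{-1}$, and
$$
\mathcal T_{rs}=\vartheta H_{rs},\qquad H_{rs}=\frac1T\sum_to_to_t^\top,\qquad o_t=p^{-1/2}\operatorname{Vec}(O_{st}O_{rt}^\top),
$$
with $\vartheta$ as in Corollary 1.

The matrix $H_{rs}$ is non-negative definite with trace one, and $H_{rr}$ has rank one. For $r\ne s$, averaging over the rotations gives $E\|H_{rs}\|_F^2\le T^{-1}+p^{-2}$. Therefore $\Sigma=v_0\mathbf 1\mathbf 1^\top+v_1I+o_P(1)$. Here $v_0\ge0$ comes from the term $l=1$ and the term with $\kappa$, while $v_1$ comes from $2\sum_{l\ge2}\vartheta^l/l$.

Pass to a subsequence along which $\bar\lambda\ge1$ and $v_0$ converge. By dominated convergence and the calculation in Section G.3, $v_1\to2\sum_{l\ge2}l\,a_l^2$. Here the $a_l$ are the cosine coefficients of $f(2\bar\lambda^{1/2}\cos u)$ at the limiting value of $\bar\lambda$. The limit is positive because $f$ is not affine on $[-2,2]$.

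By Theorem 1(i), $G$ converges in law to an exchangeable Gaussian vector whose coordinates are almost surely distinct. The rank of its first coordinate is uniform. Every subsequence has such a further subsequence, so the theorem follows. ∎
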